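# Lin–Lu–Yau Ricci Reweighting Beyond Two Blocks: Complete Positivity and a Logarithmic Tracking Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricci reweighting repeatedly replaces the weight of each edge by its Lin–Lu–Yau curvature. On the balanced two-block stochastic block model (SBM), Kotharkar showed that for a fixed number of steps the weights follow a deterministic recursion with nondecreasing community contrast. We determine what the iteration can do to given communities when a few other vertices are present. The only constraint is complete positivity. After an arbitrarily small proportion of vertices and edges is added, the weights on the original communities can follow, up to scale and forever from step two, any eventually periodic sequence of completely positive matrices. In particular, spectral clustering can alternate forever between the planted partition and an unrelated one. We also find the worst-case tracking horizon for dense block models. The mean-field recursion is always accurate for $c\log n$ steps, while for suitable models no deterministic sequence of block weights is accurate for $C\log n$ steps.

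## 1 Introduction

The Lin–Lu–Yau (LLY) curvature of an edge measures how cheaply the neighborhood of one endpoint can be transported onto that of the other [13, 15]. Kotharkar [11] studies the iteration
$$W^{(0)}=A,\qquad W^{(t+1)}_{xy}=\kappa_{W^{(t)}}(x,y)\quad(xy\in E),\tag{1}$$
where $A$ is the adjacency matrix and transport costs come from the unweighted graph metric. On the balanced two-block SBM, over any fixed horizon, the iterates stay close to a two-weight recursion along which the population eigengap is monotone.

This suggests that reweighting sharpens communities in a predictable way. We test the suggestion by asking the inverse question: *which sequences of weights can (1) produce on given communities, if the graph also contains a small proportion of other vertices?* One constraint is easy to find. The mean-field weight matrices are *completely positive*, that is, sums of matrices $uu^\top$ with $u\ge0$. We prove that there is no other.

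**Model.** We consider SBMs on $n$ vertices with finitely many blocks, relative block sizes $\pi_i$, and edge probabilities $pP_{ij}>0$. A given model is called the *host*. An *$\eta$-extension* adds blocks that account for an $O(\eta)$ proportion of the vertices, of the edges, and of each host degree and co-degree.

**Contributions.**

- **Complete positivity characterizes the attainable weights** (Theorem 5.3). For every host, an eventually periodic sequence $(X_t)_{t\ge2}$ can be approximated up to scale, uniformly over all times and host edges, by arbitrarily small extensions if and only if every $X_t$ is completely positive. Such extensions barely change $W^{(1)}$ on the host, so step two is the earliest possible start.

- **Monotonicity and convergence fail next to the two-block model** (Corollary 5.4). The host eigengap can oscillate forever, with the misclassification rate alternating between nearly $0$ and nearly $1/2$.

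- **The worst-case tracking horizon is $\Theta(\log n)$** (Proposition 3.3 and Theorem 6.2). Near every host there are models in which the weights after $O(\log n)$ steps have macroscopic randomness.

- **Blocks never split** (Theorem 3.6). In every model, as long as the weights stay bounded below, they remain uniformly close to block-constant. No stability of the recursion is assumed. This is what carries our constructions over to the random graph for infinite time.

**Standing dense regime.** Edge probabilities are bounded below independently of $n$ (Assumption 2.1). The density conditions of [11] therefore hold for every fixed horizon.

**Organization.** Section 2 defines the recursion and its pseudo-orbits. Section 3 reduces the random iteration to them. Section 4 builds block models that run prescribed programs, and Section 5 attaches these to a host. Section 6 treats the tracking horizon.

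**Scope and non-scope.** Our extensions have many blocks and are far from degree-regular. Their vertices have much larger degrees than host vertices, so $p$ must be a small constant. Spectral statements concern the reweighted subgraph on the host vertices. In Theorem 6.2 the randomness is exhibited on added edges, and the model varies with $n$ inside a fixed compact family. We do not treat sparse graphs or minimize the number of blocks.

**Related work.** The closest work is [11], and we know of no earlier analysis of (1) beyond two blocks. Ricci flow was applied to community detection in [14], and iterated reweighting by neighborhood similarity appears in [8]. Convergence is known for some other curvature flows, including Ollivier's discrete flow with surgery and a fixed random walk [12] and a continuous-time LLY flow on trees [1]. Cai and Li [5] showed that outlier vertices can defeat spectral clustering of the whole graph. Here the damage is written into the host's own edges and remains after the outliers are deleted.

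Several ideas are borrowed. Comparing curvature with neighborhood overlap follows [10, 11, 13]. Lemma 3.5 is a variant of Birkhoff's projective contraction [4]. Embedding arbitrary dynamics in a restricted class of systems is in the spirit of Smale [16]. The covering argument that ends Section 6 adapts topological lower bounds for replicable learning [6, 7].

## 2 Preliminaries

**Conventions.** We write $|\cdot|$ for the maximum norm, $\circ$ for the entrywise product, and $J$ for an all-ones matrix. The norm $\|\cdot\|_1$ is the *average* absolute value of the entries. Vertex $x$ lies in block $\sigma(x)$. A block matrix $w$ lifts to $\bar w_{xy}=w_{\sigma(x)\sigma(y)}$, and $\|W-w\|_E=\max_{xy\in E}|W_{xy}-\bar w_{xy}|$.

### 2.1 Curvature

For symmetric weights that are positive on $E$ and zero elsewhere, let $\mu_x(z)=W_{xz}/\sum_uW_{xu}$ and $\mu_x^\alpha=\alpha\delta_x+(1-\alpha)\mu_x$. With $\mathsf W_1$ the Wasserstein distance of the unweighted graph metric,
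$$\kappa_W(x,y)=\lim_{\alpha\uparrow1}\frac{1-\mathsf W_1(\mu_x^\alpha,\mu_y^\alpha)}{1-\alpha}\qquad(xy\in E).$$
Iteration (1) continues as long as all edge weights are positive.

### 2.2 Block models and the mean-field map

A *model* $(\pi,P)$ consists of block sizes $\pi_i>0$ and a symmetric matrix of intensities $P_{ij}\ge0$ with no zero row. Blocks are *adjacent* if $P_{ij}>0$. The model is *positive* if every $P_{ij}>0$.

**Assumption 2.1 (Dense regime).** The sizes $\pi$ are fixed, and $P$ ranges over a compact family of positive matrices. The constant $p>0$ is *admissible*, meaning that $pP_{ij}\le1$ throughout the family. Block $B_i$ has $n\pi_i/\sum_l\pi_l+O(1)$ vertices, and edges appear independently with probabilities $p\bar P_{xy}$. "W.h.p." means with probability tending to one, uniformly over the family.

All random graphs below satisfy this assumption. For symmetric $w\ge0$, put
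$$d_i(w)=\sum_l\pi_lP_{il}w_{il},\qquad q_{il}(w)=\frac{\pi_lP_{il}w_{il}}{d_i(w)},$$
$$\Phi(w)_{ij}=\sum_l\pi_lP_{il}P_{jl}\min\Big\{\frac{w_{il}}{d_i(w)},\frac{w_{jl}}{d_j(w)}\Big\}.\tag{2}$$
The domain of $\Phi$ is the set where all $d_i(w)>0$. Scaling $w$ or $\pi$ leaves $\Phi$ unchanged, and replacing $P$ by $pP$ multiplies it by $p$. For two equal blocks, (2) gives the large-$n$ form of the recursion in [11].

**Lemma 2.2 (Complete positivity).** *The matrix $\Phi(w)$ is completely positive.*

*Proof.* For $a\ge0$, the matrix $(\min\{a_i,a_j\})$ equals $\int_0^\infty\mathbf 1_{a>s}\mathbf 1_{a>s}^\top\,ds$, which is completely positive. Multiplying entry $(i,j)$ by $\pi_lP_{il}P_{jl}$ and summing over $l$ preserves this. ∎

### 2.3 Pseudo-orbits

A *system* $(\Psi,\xi)$ is a continuous map from a relatively open subset $\Omega$ of a closed orthant into that orthant, together with a starting point. The system of a model is $(\Phi,\Phi(J))$. A *$\delta$-orbit* is a finite or infinite sequence in the orthant with
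$$|x_1-\xi|\le\delta,\qquad |x_{t+1}-\Psi(x_t)|\le\delta.$$
A system has a property *robustly* if, for some $\delta>0$, all $\delta$-orbits lie in one compact set $K\subset\Omega$ and all infinite ones have the property. For families of systems, $\delta$, $K$ and all limits are required to be uniform in the parameter.

**Lemma 2.3 (Perturbation principle).** *If $\Psi_N\to\Psi$ uniformly on compact subsets of $\Omega$ and $\xi_N\to\xi$, then a robust property of $(\Psi,\xi)$ holds robustly for $(\Psi_N,\xi_N)$ when $N$ is large.*

*Proof.* Suppose $|\xi_N-\xi|\le\delta/2$ and $|\Psi_N-\Psi|\le\delta/2$ on $K$. By induction, each $\delta/2$-orbit of the new system is a $\delta$-orbit of the old one. ∎

Robustness is unaffected by a fixed rescaling of the coordinates. Entries $w_{ij}$ with $P_{ij}=0$ do not influence (2), so they can be dropped or restored freely.

## 3 All-time reduction to block weights

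In this section we normalize so that $\sum\pi_i=1$, $p=1$ and $0<\rho\le P_{ij}\le1$. Constants may depend on $\pi$, $\rho$ and a fixed $c>0$, but never on time. We take $n$ large.

### 3.1 Curvature and overlap

**Lemma 3.1 (Good event).** *The following event $\mathcal E$ holds w.h.p.*

1. *For all distinct $x\in B_i$, $y\in B_j$ and all $l$, the numbers of neighbors of $x$ and of common neighbors of $x,y$ in $B_l$ are within $n^{2/3}$ of $n\pi_lP_{il}$ and $n\pi_lP_{il}P_{jl}$.*
2. *$\|A-\bar P\|_{\rm op}\le n^{2/3}$.*

*Proof.* Use Hoeffding's inequality with a union bound for the first part, and matrix Bernstein for the second. ∎

For $M\in\{A,\bar P\}$ and symmetric $U\ge0$, define
$$d_x^M(U)=\frac1n\sum_zM_{xz}U_{xz},\qquad \mathcal R_M(U)_{xy}=\frac1n\sum_zM_{xz}M_{yz}\min\Big\{\frac{U_{xz}}{d^M_x(U)},\frac{U_{yz}}{d^M_y(U)}\Big\}.$$
This matrix is defined on all pairs and has entries in $[0,1]$. It is positive semidefinite, as in Lemma 2.2. The matrix $\mathcal R_A(U)$ has unit diagonal and depends only on the entries of $U$ on edges.

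Write $U_x$ for row $x$. Comparing normalized rows gives
$$|\mathcal R_M(U)_{xy}-\mathcal R_M(U')_{xy}|\le\frac{2\|U_x-U'_x\|_1}{d^M_x(U')}+\frac{2\|U_y-U'_y\|_1}{d^M_y(U')}.\tag{3}$$
On $\mathcal E$, if $0\le w\le1$ and all $d_i(w)\ge c$, then
$$\mathcal R_M(\bar w)_{xy}=\Phi(w)_{\sigma(x)\sigma(y)}+O(n^{-1/3})\qquad(x\ne y).\tag{4}$$

**Lemma 3.2 (Curvature is overlap).** *On $\mathcal E$, if $0<W\le2$ on $E$ and all $d_x^A(W)\ge c$, then $\kappa_W(x,y)=\mathcal R_A(W)_{xy}+O(n^{-1/3})$ on every edge.*

*Proof.* Put $R=\mathcal R_A(W)_{xy}=\sum_z\min\{\mu_x(z),\mu_y(z)\}$. All atoms of $\mu_x,\mu_y$ are $O(1/n)$. The lazy measures share mass at most $(1-\alpha)(R+\mu_x(y)+\mu_y(x))$, and all other mass must move. Hence $\kappa_W\le R+O(1/n)$.

By convexity, $\kappa_W\ge1-\mathsf W_1(\mu_x,\mu_y)$. Leave the shared mass in place. Move the rest greedily along edges, exhausting a vertex at each move, until no edge joins the remaining supports $S,S'$. Then $\rho|S||S'|\le n^{2/3}\sqrt{|S||S'|}$, so one support has at most $n^{2/3}/\rho$ vertices. The remaining mass is therefore $O(n^{-1/3})$, and it travels distance at most $3$. Thus $\mathsf W_1(\mu_x,\mu_y)\le1-R+O(n^{-1/3})$. ∎

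**Proposition 3.3 (Tracking for logarithmic time).** *There is $c_0>0$ such that, on $\mathcal E$, the iterates are positive and $\|W^{(t)}-\Phi^t(J)\|_E\le n^{-1/4}$ for all $t\le c_0\log n$.*

*Proof.* By (2), the entries of $\Phi^t(J)$ lie in $[\rho^{2t},1]$ and its diagonal entries are at least $\rho$. Its degrees are therefore at least $\rho^2\min_i\pi_i$. Let $e_t$ be the error. While $e_t\le n^{-1/4}<\rho^{2t}$, Lemma 3.2, (3) and (4) give $e_{t+1}\le C(e_t+n^{-1/3})$ with $C\geq 1$. Hence $e_t\le(2C)^tn^{-1/3}$, and a small $c_0$ closes the induction. ∎

### 3.2 Two tools for longer times

At later times the weights may depend on the graph in an uncontrolled way. Positive semidefiniteness will substitute for independence.

**Lemma 3.4 (Averaging out the graph).** *On $\mathcal E$, $\|\mathcal R_A(U)-\mathcal R_{\bar P}(U)\|_1=o(1)$, uniformly over positive semidefinite $U$ with entries in $[c,1]$.*

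*Proof.* Schur's theorem gives $\|(A-\bar P)\circ U^{\circ j}\|_{\rm op}\le n^{2/3}$ for every $j\ge0$. Taking $j=1$ shows that $\|d^A-d^{\bar P}\|_1\le n^{-1/3}$. At cost $O(n^{-1/3})$ we may thus use the degrees $D=\operatorname{diag}(d^{\bar P})$ in both operators.

Approximate $\min\{s,t\}$ within $\varepsilon$ on $[0,(c\rho)^{-1}]^2$ by a fixed polynomial. Each monomial contributes a multiple of
$$n^{-1}D^{-i}(M\circ U^{\circ i})(M\circ U^{\circ j})D^{-j}.$$
Changing $M$ from $A$ to $\bar P$ changes this by $O_\varepsilon(n^{2/3})$ in Frobenius norm, hence by $O_\varepsilon(n^{-1/3})$ in $\|\cdot\|_1$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

For vectors with entries in $[c,1]$, put
$$\Delta(f,g)=\max\{1,\max f/g\}\cdot\max\{1,\max g/f\}-1.$$
Then $|f-g|\le\Delta(f,g)\le c^{-2}$, and $\Delta$ is Lipschitz in each argument.

**Lemma 3.5 (Rows in a common environment contract).** *Let $\mu$ be a measure on a finite set with total mass in $[\rho,1]$. Let $K(y,z)\in[\rho,1]$ and $h(y,z)\ge c$. For $f$ with entries in $[c,1]$, write $\hat f=f/\mu(f)$ and*
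$$\mathcal Tf(y)=\max\Big\{c,\ \sum_z\mu(z)K(y,z)\min\{\hat f(z),h(y,z)\}\Big\}.$$
*Then $\Delta(\mathcal Tf,\mathcal Tg)\le(1-\gamma/2)\Delta(f,g)$, where $\gamma=c^2\rho^2$.*

*Proof.* The ratio $r=\hat f/\hat g$ has mean one under the probability measure $\mu\hat g$. Let $a\le1\le b$ be its extremes, so that $b/a-1\le\Delta(f,g)$. Under this measure,
$$e:=\mathbb E(r-1)_+=\mathbb E(1-r)_+\le(b-a)/4.$$
Fix $y$, and let $\omega$ be the probability measure proportional to $\mu K\min\{\hat g,h\}$. Since $\hat g\le(c\rho)^{-1}$ and the normalizing constant is at most one, $\omega\ge\gamma\mu\hat g$.

The ratio $\min\{\hat f,h\}/\min\{\hat g,h\}$ lies between $1$ and $r$. Its $\omega$-average therefore lies between
$$a'=(1-\gamma)a+\gamma(1-e)\quad\text{and}\quad b'=(1-\gamma)b+\gamma(1+e).$$
As $a\le a'\le1\le b'$, taking the maximum with $c$ keeps $\mathcal Tf/\mathcal Tg$ in $[a',b']$. Finally, $b'/a'-1\le(1-\gamma/2)(b-a)/a$. ∎

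### 3.3 The reduction

**Theorem 3.6 (Blocks never split).** *Fix $c\in(0,1/2)$. There is a sequence $\varepsilon_n\to0$ such that, on $\mathcal E$, the model has an $\varepsilon_n$-orbit $(w_t)$ with the following properties.*

1. *It is infinite, or it ends at a matrix with an entry below $2c$.*
2. *For every $t$ in its range, $W^{(t)}$ is defined and $\|W^{(t)}-w_t\|_E\le\varepsilon_n$.*

*Proof.* Put $U_0=J$ and $U_{t+1}=\mathcal R_A(W^{(t)})$. Let $w_t$ be the matrix of block averages of $U_t$. Suppose that $U_0,\dots,U_T\ge c$ entrywise. All errors below are uniform in $T$ and $t$.

By induction with Lemma 3.2, $W^{(t)}=U_t+O(n^{-1/3})$ on edges for $t\le T+1$. This error does not accumulate, because $U_{t+1}$ is computed from $W^{(t)}$. Hence $U_{t+1}=\mathcal R_A(U_t)+O(n^{-1/3})$ for $t\le T$.

*Step 1 (most pairs).* The map $\mathcal S=\max\{c,\mathcal R_{\bar P}\}$ preserves symmetric matrices with entries in $[c,1]$, and is $\|\cdot\|_1$-Lipschitz on them. By Lemma 3.4, $\|U_{t+1}-\mathcal S(U_t)\|_1=o(1)$ for $t<T$.

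Under $\mathcal S$, two rows from the same block are updated by the same map of Lemma 3.5. Its data are $\mu(z)=\bar P_{xz}/n$, $K=\bar P$ and $h(y,z)=U_{yz}/d_y^{\bar P}(U)$. By symmetry, every $\mathcal S^s(U)$ is therefore entrywise within $2c^{-2}(1-\gamma/2)^s$ of a block-constant matrix.

Fix $s$. Compare $U_t$ with $\mathcal S^s(U_{t-s})$ if $t\ge s$, and with the block-constant matrix $\mathcal S^t(J)$ otherwise. Letting $n\to\infty$ and then $s\to\infty$ gives
$$\|U_t-\bar w_t\|_1=o(1)\quad(t\le T),\qquad w_{t+1}=\max\{c,\Phi(w_t)\}+o(1)\quad(t<T).\tag{5}$$

*Step 2 (every row).* Fix any $x\in B_i$, and let $f_t$ be row $x$ of $U_t$. Put $h_t(j,l)=(w_t)_{jl}/d_j(w_t)$ and
$$\psi_j(z)=A_{xz}\min\{f_t(z)/d_x^A(U_t),\ h_t(j,\sigma(z))\}.$$
There is one bounded vector $\psi_j$ for each block. By (5) and then Lemma 3.1(2),
$$f_{t+1}(y)\approx\frac1n\sum_zA_{yz}\psi_{\sigma(y)}(z)\approx\frac1n\sum_z\bar P_{yz}\psi_{\sigma(y)}(z).\tag{6}$$
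Both errors are $o(1)$ on average over $y$, uniformly in $x$. The last expression depends on $y$ only through its block. So every $f_t$ is within $o(1)$, in $\|\cdot\|_1$, of the lift of its vector $\phi_t$ of block averages.

Substituting this into (6) and using Lemma 3.1(1) gives $\phi_{t+1}=\mathcal T_t\phi_t+o(1)$ for $t<T$. Here $\mathcal T_t$ is the map of Lemma 3.5 with $\mu(l)=\pi_lP_{il}$, $K=P$ and $h=h_t$. By (5), row $i$ of $w_t$ obeys the same approximate recursion. The $\Delta$-distance between these two vectors starts at zero and satisfies $\Delta_{t+1}\le(1-\gamma/2)\Delta_t+o(1)$. Consequently
$$\max_x\|(U_t)_x-(\bar w_t)_x\|_1=o(1)\qquad(t\le T).$$

*Step 3 (every pair).* Now (3) and (4) show that, for $t\le T$, every off-diagonal entry of $U_{t+1}$ is within $o(1)$ of the corresponding entry of $\Phi(w_t)$. This proves the required estimates through time $T+1$. If $w_{T+1}\ge2c$, then $U_{T+1}\ge c$ and the induction continues. ∎

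## 4 Programming the mean-field recursion

This section is deterministic. Throughout, $Z=[1,2]^m$.

### 4.1 Programs

A *program* on a finite set of *registers* is a map of positive vectors of the form
$$\Lambda(\chi)_r=\frac{\alpha_r\cdot\chi}{\beta_r\cdot\chi},$$
where $\alpha_r,\beta_r$ are nonzero nonnegative vectors and $\alpha_{rr}=\beta_{rr}=0$. Our block models will take four steps to evaluate $\Lambda$. Accordingly, given initial vectors $\xi_1,\dots,\xi_4$, a *$\delta$-run* satisfies
$$|\chi_t-\xi_t|\le\delta\quad(t\le4),\qquad|\chi_{t+4}-\Lambda(\chi_t)|\le\delta.$$
Robustness is defined as before, with $K$ inside the open orthant.

**Lemma 4.1 (Programs approximate any dynamics).** *Let $F:Z\to Z$ and $H:Z\to(0,\infty)^{m'}$ be continuous, and let $0<\varepsilon<1/2$. For every large multiple $L$ of $4$, there is a program with $m'$ output registers and initial vectors depending continuously on $(z_1,\dots,z_L)\in Z^L$, for which the following holds robustly. The given points extend to a sequence in $Z$ with*
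$$|z_{t+L}-F(z_t)|\le\varepsilon,\qquad|\chi_t^{\rm out}-H(z_t)|\le\varepsilon\qquad(t\ge1).$$

*Proof.* Let $\Pi$ be the coordinatewise projection of $Z'=[1/2,3]^m$ onto $Z$. Bernstein polynomials in the variables $z(j)/(1+z(j))$ approximate $(F\circ\Pi,H\circ\Pi)$ within $\varepsilon/2$ on $Z'$. The approximants $(\tilde F,\tilde H)$ are polynomials with positive coefficients in $z(j)/(1+z(j))$ and $1/(1+z(j))$.

Compute $(1,\tilde F,\tilde H)$ from $(1,z)$ in layers $1,\dots,D$, each reading only the preceding one. Every layer keeps a unit register, computed as $\chi_s/\chi_s$. Positive linear combinations and quotients then take one layer, and a product $x/(1/y)$ takes two. Copying allows any large $D$.

Let layer $1$ read its input from the first $m+1$ registers of layer $D$, and put $L=4D$. For $t\le4$, initialize layer $j$ with its exact value on input $(1,z_{t+4(D-j)})$.

In a $\delta$-run, layer $D$ at time $t$ results from at most $D$ inexact steps. Its input is $(1,z_t)$ if $t\le L$, and otherwise the registers fed back at time $t-L$. For small $\delta$, uniform continuity and induction show that the registers fed back at time $t$ are $(u,z')$ with $|u-1|\le\delta$ and $|z'-F(z_t)|\le\varepsilon$, and that the output is within $\varepsilon$ of $H(z_t)$. In particular $z'\in Z'$, and we set $z_{t+L}=\Pi z'$. ∎

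**Corollary 4.2 (Periodic output).** *Every eventually periodic sequence of positive vectors is robustly output, to any given accuracy, by some program.*

*Proof.* Suppose the sequence has period $r$ from time $t_0$. Choose distinct codes $\zeta_t\in[1,2]$ for $t<t_0+r$, and continue them with period $r$. For multiples $L\ge t_0$ of $4r$, the code $\zeta_{t+L}$ is determined by $\zeta_t$ and does not depend on $L$. Choose $F$ and $H$ constant near each $\zeta_t$, equal there to $\zeta_{t+L}$ and the required output. Apply Lemma 4.1 with small $\varepsilon$ and $z_t=\zeta_t$ for $t\le L$. ∎

### 4.2 Block models that run programs

The output will reach the host through transition probabilities. Fix $k$. A family of *ports*, indexed by $\ell$, consists of blocks $b_\ell$ and sets of blocks $S_{\ell1},\dots,S_{\ell k}$. All the sets $\{b_\ell\}$ and $S_{\ell i}$ must be disjoint. The block $b_\ell$ must not be adjacent to any $b_{\ell'}$, itself included, or to any member of $S_{\ell'i}$ with $\ell'\ne\ell$. The *port signal* is
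$$Q(w)_{\ell i}=\sum_{a\in S_{\ell i}}q_{b_\ell a}(w).$$

**Proposition 4.3 (Controller).** *Let $(Q_t^*)_{t\ge0}$ be an eventually periodic sequence of positive matrices with $k$ columns and row sums below one. Let $F:Z\to Z$ be continuous and $\varepsilon>0$. There are models $(\pi,P^\theta)$ depending continuously on $\theta\in Z$, with common adjacencies and ports, together with block pairs $e_1,\dots,e_m$ and an integer $L$, such that robustly:*

*(a) $|Q(w_t)-Q_t^*|\le\varepsilon$ for all $t\ge0$, where $w_0=J$;*

*(b) there are $z_s\in Z$ with $z_0=\theta$, $|z_{s+1}-F(z_s)|\le\varepsilon$ and $|w_{1+sL}(e_j)-z_s(j)|\le\varepsilon$ for all $s\ge0$ and all $j$.*

*Proof.* Take the disjoint union of two programs, both much more accurate than $\varepsilon$. The first comes from Lemma 4.1, with $H=\mathrm{id}$ and all initial points equal to $\theta$. The second comes from Corollary 4.2. At time $t\ge1$, its output registers $o(\ell,1),\dots,o(\ell,k)$ hold row $\ell$ of $Q_t^*$, and $o(\ell,0)$ holds one minus the row sum. For each $\ell$, add a register named $\ell$ with initial value $1$, where $\alpha_\ell=\beta_\ell$ is the indicator of these $k+1$ registers.

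We now take four limits, fixing the parameter of each before starting the next. Lemma 2.3 applies each time. The port signal also converges uniformly on compact sets, so each step loses arbitrarily little in (a).

*Step 1 (blocks and target dynamics).* Take a hub block $h$. For each register $r$, take blocks $a_r^+,a_r^-,b_r,c_r$. For a small $\nu>0$, put
$$\nu_{a_s^+}=\nu^{-1},\qquad\nu_{a_s^-}=\nu,\qquad\omega_{a_s^+b_r}=\nu\alpha_{rs},\qquad\omega_{a_s^-b_r}=\beta_{rs}.$$
Join $h$ to every other block, join $c_r$ to $b_r$ and $a_r^\pm$, and join $a$ to $b$ when $\omega_{ab}>0$. Since $\alpha_{rr}=\beta_{rr}=0$, every triangle contains $h$.

Give the pairs containing $h$ coordinates $x_a,x_b,x_c$, and the other adjacent pairs coordinates $y_{ab},y_{bc},y_{ca}$. Consider the map
$$y'_{ab}=x_a,\qquad x'_b=\frac{\sum_a\omega_{ab}\nu_ay_{ab}}{\sum_a\omega_{ab}y_{ab}},\qquad x'_c=x_b,\qquad x'_a=y'_{bc}=y'_{ca}=x_c.\tag{7}$$
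In the last two formulas, $a,b,c$ belong to the same register. For $a=a_s^\pm$, start from
$$y_{ab}=\xi_1(s),\quad x_a=\xi_2(s),\quad x_{c_s}=\xi_3(s),\quad x_{b_s}=\xi_4(s),\quad y_{bc}=y_{ca}=1.$$
As $\nu\to0$, the formula for $x'_{b_r}$ tends to $\sum_s\alpha_{rs}y_{a_s^+b_r}\big/\sum_s\beta_{rs}y_{a_s^-b_r}$.

Given a $\delta$-orbit of this limit, put $\chi_t=\xi_t$ for $t\le3$ and $\chi_{t+3}(r)=x_{b_r}(t)$. Then $x_c(t)$, $x_a(t)$ and $y_{ab}(t)$ are within $3\delta$ of the corresponding entries of $\chi_{t+2}$, $\chi_{t+1}$ and $\chi_t$. By induction, $\chi$ is a run whose error tends to zero with $\delta$.

Thus (b) holds with $e_j=\{h,b_r\}$, where $r$ is the $j$th output register of the first program. Take $S_{\ell i}=\{a^-_{o(\ell,i)}\}$ and read $q_{ba}$ as $\omega_{ab}y_{ab}/\sum_{a'}\omega_{a'b}y_{a'b}$. Then (a) holds for $t\ge1$. Fix a small $\nu$.

*Step 2 (realizing the map).* Temporarily allow a constant $g_i>0$, called a *ground*, to be added to each $d_i(w)$. For a large $N$, choose:

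| Block $i$ | $h$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|
| $\pi_i$ | $N^{-5}$ | $N$ | $1$ | $N^{-7}$ |
| $g_i$ | $N^4$ | $N^2$ | $N^{-1}$ | $N^4$ |

| Adjacent pair | $ha$ | $hb$ | $hc$ | $ab$ | $bc$ | $ca$ |
|---|---|---|---|---|---|---|
| $P$ | $\nu_a$ | $N^2$ | $N^8$ | $N^4\omega_{ab}/\nu_a$ | $N^2$ | $N^3$ |
| $w$ | $x_a$ | $x_b$ | $x_c$ | $N^{-5}\nu_ay_{ab}$ | $Ny_{bc}$ | $N^{-1}\nu_ay_{ca}$ |

On compact sets of positive $(x,y)$,
$$d_h=N^4+O(N^2),\qquad d_a=N^2+O(N^{-1}),\qquad d_c=N^4+O(N^3),$$
$$d_b=\sum_a\omega_{ab}y_{ab}+O(N^{-1}).$$
The next table lists every type of nonzero term in (2) for adjacent $i,j$. Its entries are exponents of $N$.

| $i,j$ | $l$ | $\pi_lP_{il}P_{jl}$ | $w_{il}/d_i$ | $w_{jl}/d_j$ | Term | Scale of $w_{ij}$ |
|---|---|---|---|---|---|---|
| $a,b$ | $h$ | −3 | −2 | 0 | −5 | −5 |
| $b,c$ | $h$ | 5 | 0 | −4 | 1 | 1 |
| $c,a$ | $h$ | 3 | −4 | −2 | −1 | −1 |
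| $h,b$ | $a$ | 5 | −4 | −5 | 0 | 0 |
| $h,b$ | $c$ | 3 | −4 | 1 | −1 | 0 |
| $h,c$ | $b$ | 4 | −4 | −3 | 0 | 0 |
| $h,c$ | $a$ | 4 | −4 | −5 | −1 | 0 |
| $h,a$ | $c$ | 4 | −4 | −3 | 0 | 0 |
| $h,a$ | $b$ | 6 | −4 | −7 | −1 | 0 |

Each minimum is decided by the exponents. Three rows are negligible, and the leading coefficients of the other six give exactly (7). The transition probabilities $q_{ba}$ converge to the expressions in Step 1. Fix a large $N$.

*Step 3 (realizing the starting point).* Let $\xi_e^\theta>0$ be the required starting weight of the adjacent pair $e$. We must obtain these weights from $w_0=J$. For a constant $R$ and a new large $N$, add the following *loading blocks*, each of size $N$ and ground $N^3$.

- For each adjacent pair $e=\{i,j\}$, add a block joined only to $i$ and $j$, with intensity $\sqrt{R\xi^\theta_e}$ to each.
- For each $(\ell,i)$, add a block joined only to $b_\ell$, with intensity $R(Q_0^*)_{\ell i}$, and put it in $S_{\ell i}$.
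- For each old block, add a block joined only to it, bringing the sum of its intensities to loading blocks up to $R$.

Fix $R$ large enough that the last intensities are positive for all $\theta$. At $w=J$, every old block has degree $NR+O(1)$. Hence $\Phi(J)_e\to\xi_e^\theta$ and $Q(J)\to Q_0^*$.

For bounded $w$, every new adjacent pair receives weight $O(N^{-3})$, because of the ground of its loading block. Write these weights as $N^{-2}u$. For bounded $u$, they contribute $O(1/N)$ to the old degrees and updates. The system therefore converges to $(w,u)\mapsto(\Phi_{\rm old}(w),0)$, started at $(\xi^\theta,0)$. Fix a large $N$.

*Step 4 (removing the grounds).* So far every $P_{ii}=0$. Replace the ground of each block $i$ by a new block $i^*$ of size $g_i$, with $P_{ii^*}=1$, $P_{i^*i^*}=N$ and no other adjacency. Write $w_{ii^*}=u_i$ and $w_{i^*i^*}=Nv_i$.

The old coordinates evolve exactly as before, with grounds $g_iu_i$. Moreover $d_{i^*}=g_iN^2v_i+\pi_iu_i$, so on compact sets with $u,v>0$,
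$$u_i'=g_iN\min\Big\{\frac{u_i}{d_i},\frac{Nv_i}{d_{i^*}}\Big\}\to1,\qquad v_i'=\frac{g_iN^3v_i+\pi_iu_i}{Nd_{i^*}}\to1.$$
The same limits hold at $w=J$, where $u_i=1$ and $v_i=1/N$. Along a $\delta$-orbit of the limit system, $|u_i-1|\le\delta$. Its old coordinates therefore form an arbitrarily accurate pseudo-orbit of the grounded model. A last application of Lemma 2.3 finishes the proof. ∎

## 5 Prescribed weights and spectral clustering

Fix a positive host $(\pi,P)$ on $[k]=\{1,\dots,k\}$, with map $\Phi$ and degrees $d_i$. An *$\eta$-extension* is a positive model on $[k]\cup\mathcal C$ that agrees with the host on $[k]$ and satisfies
$$\sum_{a\in\mathcal C}\pi_a+\sum_{a,a'\in\mathcal C}\pi_a\pi_{a'}P_{aa'}+\max_{i\in[k]}\sum_{a\in\mathcal C}\pi_a(P_{ia}+P_{ia}^2)\le\eta.\tag{8}$$

### 5.1 Steering the host

Any input to the host is divided by its current weighted degrees. This creates an almost neutral oscillation of the overall scale. The host's own term $\Phi$ damps that oscillation.

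**Lemma 5.1 (Stable steering).** *Let $(X_t)_{t\ge2}$ take finitely many values, all symmetric with positive entries. Put $w_1^*=\Phi(J)$, $w_t^*=\lambda X_t$ for $t\ge2$, $Y_t=w_{t+1}^*-\Phi(w_t^*)$, and*
$$\Psi_t(w)_{ij}=\Phi(w)_{ij}+(Y_t)_{ij}\min\Big\{\frac{d_i(w_t^*)}{d_i(w)},\frac{d_j(w_t^*)}{d_j(w)}\Big\}.$$
*For every large $\lambda$ and every $\eta>0$, there is $\varepsilon>0$ with the following property. Each finite or infinite sequence of symmetric matrices with $|w_1-w_1^*|\le\varepsilon$ and $|w_{t+1}-\Psi_t(w_t)|\le\varepsilon$ satisfies $|w_t-w_t^*|\le\eta$ throughout.*

*Proof.* We have $\Psi_t(w_t^*)=w_{t+1}^*$, so continuity handles the first step. For $t\ge2$, write
$$w=w_t^*\circ(J+\xi),\qquad\Psi_t(w)=w_{t+1}^*\circ(J+\xi').$$
Let $M=|\xi|\le1/2$ and $D=\max\xi-\min\xi\le2M$, and define $M',D'$ likewise. The constants below do not depend on $\lambda$.

The relative change in $d_i$ is $m_i=\sum_lq_{il}(X_t)\xi_{il}$. The averages $m_i$ and $m_j$ both give weight at least some $c_1>0$ to $\xi_{ij}$. Hence $|m_i-m_j|\le(1-c_1)D$.

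By (2), the relative change $\zeta_{ij}$ in $\Phi(w)_{ij}$ satisfies $|\zeta_{ij}|\le2D$. Also $\vartheta_{ij}=\Phi(X_t)_{ij}/(\lambda X_{t+1})_{ij}$ lies in $[c_2/\lambda,C/\lambda]$ with $c_2>0$. Expanding the reciprocal gives
$$\xi'_{ij}=\vartheta_{ij}\zeta_{ij}-(1-\vartheta_{ij})\max\{m_i,m_j\}+e_{ij},\qquad|e_{ij}|\le2M^2.$$
Therefore
$$M'\le(1-c_2/\lambda)M+2CD/\lambda+2M^2,\qquad D'\le(1-c_1)D+10CM/\lambda+4M^2.$$
For large $\lambda$, the norm $V=M+\lambda^{-1/2}D$ thus satisfies
$$V'\le\Big(1-\frac{c_2}{2\lambda}\Big)V+6V^2.$$
Every sufficiently small $V$-ball is mapped into a strictly smaller one, uniformly in $t$. It remains invariant under sufficiently small errors. ∎

### 5.2 Attaching the controller

**Proposition 5.2 (Embedding).** *Let $(X_t)_{t\ge2}$ be an eventually periodic sequence of completely positive $k\times k$ matrices. Let $F:Z\to Z$ be continuous and $\eta>0$. There are $\lambda,\lambda'>0$ and a continuous family of $\eta$-extensions $(\pi,P^\theta)$, $\theta\in Z$, such that robustly:*

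1. *$|(w_t)_{ij}/\lambda-(X_t)_{ij}|\le\eta$ for all $t\ge2$ and $i,j\in[k]$;*
2. *the sequence $w_t/\lambda'$ satisfies Proposition 4.3(b) with accuracy $\eta$.*

*For small $\delta$, the entries of all $\delta$-orbits have a common positive lower bound.*

*Proof.* *Step 1 (the signal).* Choose finitely many vectors $u_\ell\ge0$ that include those in a decomposition of each $X_t$, and the indicators of all one- and two-element subsets of $[k]$. The matrices $u_\ell u_\ell^\top$ then span the symmetric matrices. Add a small multiple of $\sum_\ell u_\ell u_\ell^\top$ to each $X_t$, changing it by at most $\eta/2$.

Now apply Lemma 5.1. Since $\Phi(w_t^*)$ does not depend on $\lambda$, for large $\lambda\ge1$ we can write
$$Y_t=\sum_\ell\gamma_{t\ell}u_\ell u_\ell^\top$$
with positive, eventually periodic coefficients. Put $(Q^*_{t-1})_{\ell i}=\gamma_{t\ell}d_i(w_t^*)/C_0$, where $C_0$ makes all row sums less than one. Define
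$$\mathcal I(Q,w)_{ij}=C_0\sum_\ell u_\ell(i)u_\ell(j)\min\Big\{\frac{Q_{\ell i}}{d_i(w)},\frac{Q_{\ell j}}{d_j(w)}\Big\}.$$
Then $\Psi_t=\Phi+\mathcal I(Q^*_{t-1},\cdot)$.

Let $K$ be a closed neighborhood of $\{w_t^*\}$, of radius at most $\eta/2$, consisting of positive matrices. Let $\varepsilon$ be the tolerance of Lemma 5.1 for this radius. Take the controller of Proposition 4.3, with accuracy at most $\eta$ and so small that its signal error changes $\mathcal I$ by at most $\varepsilon/3$ on $K$. Denote its block set by $\mathcal C$, its data by $\pi^{\rm c},P^{\rm c},d^{\rm c},q^{\rm c},\Phi^{\rm c}$, and its state by $y$.

*Step 2 (one-way coupling).* For a matrix $v\ge0$ indexed by $[k]\times\mathcal C$, consider
$$y'=\Phi^{\rm c}(y),\qquad s'_{ia}=\sum_{a'}v_{ia'}q^{\rm c}_{aa'}(y),$$
$$w'_{ij}=\Phi(w)_{ij}+\sum_a\pi_a^{\rm c}v_{ia}v_{ja}\min\Big\{\frac{s_{ia}}{d_i(w)},\frac{s_{ja}}{d_j(w)}\Big\}.\tag{9}$$
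Start from $w_1=\Phi(J)$, with $y_1$ and $s_1$ computed from $y_0=J$.

Set $v_{ib_\ell}=Ru_\ell(i)$, set $v_{ia}=C_0/(R^2\pi^{\rm c}_{b_\ell})$ for $a\in S_{\ell i}$, and let all other entries vanish. If $s$ is computed from $y$, the port conditions give
$$s_{ib_\ell}=\frac{C_0\,Q(y)_{\ell i}}{R^2\pi^{\rm c}_{b_\ell}}.$$
The terms $a=b_\ell$ in (9) then add up to $\mathcal I(Q(y),w)$. The other terms are $O(R^{-3})$, because $s=O(R)$.

Fix a large $R$, and then raise the zero entries of $v$ slightly. The sum in (9) stays within $\varepsilon/3$ of $\mathcal I(Q(y),w)$ for all $y$ and all $w\in K$. Also $s'\ge\min v>0$. By induction, the host part of every $\delta$-orbit satisfies the hypotheses of Lemma 5.1 when $\delta$ is small. So the coupled system, on the domain $w,s,d^{\rm c}(y)>0$, robustly has property 1, and $y$ satisfies Proposition 4.3(b).

*Step 3 (a small, dense controller).* Extend the host by
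$$\pi_a=N^{-3}\pi_a^{\rm c},\qquad P_{ia}=Nv_{ia},\qquad P_{aa'}=N^5P^{\rm c}_{aa'}.$$
The left side of (8) is $O(1/N)$. Write $w_{ia}=Ns_{ia}$ and $w_{aa'}=N^5y_{aa'}$. On compact subsets of the domain, host degrees are $d_i(w)+O(1/N)$ and controller degrees are $N^7d_a^{\rm c}(y)+O(N^2)$. There are three kinds of pairs in (2).

- For a host pair, host blocks contribute $\Phi(w)_{ij}+o(1)$. Controller blocks contribute the sum in (9) up to $o(1)$, since $N^{-3}\cdot N^2\cdot N=1$.
- For a pair $i,a$, host blocks contribute $O(N^{-5})$. For a controller block $a'$, the minimum compares a quantity of order $N$ with one of size $O(N^{-2})$, and selects the latter. These terms total $N(\sum_{a'}v_{ia'}q^{\rm c}_{aa'}(y)+o(1))$.
- For a controller pair, host blocks contribute $O(N^{-4})$ and controller blocks contribute $N^5(\Phi^{\rm c}(y)_{aa'}+o(1))$.

Thus the rescaled map converges to that of Step 2.

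At the all-ones matrix, host degrees are $d_i(J)+O(N^{-2})$ and controller degrees are $N^2d_a^{\rm c}(J)+O(N)$. The controller contributes $O(1/N)$ to host pairs. The host contributes $O(1/N)$ to mixed pairs and $O(1)$ to controller pairs. The remaining terms are computed as above, so the starting points also converge. Apply Lemma 2.3, fix $N$, and put $\lambda'=N^5$.

*Step 4 (positivity).* By Lemma 2.3, we may replace all zero intensities by a small positive number while keeping (8). On the compact set containing the pseudo-orbits, degrees are bounded above and all weights involving host block $1$ are bounded below. The term $l=1$ of (2) therefore bounds every updated entry from below. The starting point is positive too. Shrinking $\delta$ gives the last assertion. ∎

### 5.3 The characterization

**Theorem 5.3 (Complete positivity is the only constraint).** *Fix a positive host and an eventually periodic sequence $(X_t)_{t\ge2}$ of symmetric $k\times k$ matrices. The following are equivalent.*

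*(i) Every $X_t$ is completely positive.*

*(ii) For every $\eta>0$ there are an $\eta$-extension and $\lambda>0$ such that, for each admissible $p$, w.h.p. all iterates of (1) are positive and*
$$\Big|\frac{W^{(t)}_{xy}}{\lambda p}-(X_t)_{\sigma(x)\sigma(y)}\Big|\le\eta$$
*simultaneously for all $t\ge2$ and all edges between host vertices.*

*Proof.* Assume (i). Apply Proposition 5.2 with accuracy $\eta/2$ and any $F$ and $\theta$. Dividing the pseudo-orbit of Theorem 3.6 by $p$ gives an $o(1)$-orbit of the extension. Its entries have a fixed positive lower bound, so it cannot terminate if $c$ is chosen small enough. Theorem 3.6 now gives (ii).

Conversely, assume (ii) and fix $t$. By Proposition 3.3 and Lemma 2.2, $X_t$ lies within $\eta$ of a principal submatrix of a completely positive matrix. Such submatrices are completely positive, and this cone is closed. ∎

**Remark.** Step one cannot be included. Its mean-field weight is the co-degree divided by the larger degree, which (8) changes by only $O(\eta)$. Also, by Lemma 2.3, the behavior we construct persists on an open set of sizes and intensities.

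**Corollary 5.4 (Spectral clustering can alternate forever).** *Let the host have two equal communities with intensities $p_0>p_1>0$, each subdivided into two equal blocks. Put $r=(p_0-p_1)/(p_0+p_1)$. On the host subgraph weighted by $W^{(t)}$, let $\Gamma_t=\lambda_3-\lambda_2$ be the normalized Laplacian eigengap. Let $\mathrm{err}_t$ be the misclassification rate of the signs of the second eigenvector. For every $\eta>0$ there is an $\eta$-extension such that, w.h.p., for all $t\ge2$,*
$$\begin{aligned}|\Gamma_t-1|&\le\eta,&\mathrm{err}_t&\le\eta&&(t\text{ even}),\\|\Gamma_t-(1-r)|&\le\eta,&\mathrm{err}_t&\ge\tfrac12-\eta&&(t\text{ odd}).\end{aligned}$$

*Proof.* Use the planted bisection at even times. At odd times, use a bisection whose sides each contain one half of each community. Let $X_t$ be the indicator of lying on the same side. This matrix is completely positive, so Theorem 5.3 applies with any accuracy $\eta'$.

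By Lemma 3.1, the normalized adjacency matrix is within $O(\eta')+o(1)$, in operator norm, of that of $\bar P\circ\bar X_t$. The nonzero eigenvalues of the latter are $1,1$ at even times and $1,1,r,r$ at odd times. Weyl's inequality gives the gaps.

The top population eigenspace is spanned by the constant vector and the sign vector of the chosen bisection. The top sample eigenvector is proportional to the square roots of the degrees, so it is nearly constant. By Davis–Kahan, the second is within $O(\eta')+o(1)$ of the normalized sign vector, up to sign. Its signs therefore agree with that bisection outside an $O(\eta'^2)+o(1)$ fraction of vertices. Take $\eta'$ small. ∎

## 6 The tracking horizon

**Theorem 6.1 (Simulation on the random graph).** *Fix a positive host, a continuous $F:Z\to Z$, and $\eta>0$. There are a continuous family of $\eta$-extensions $(\pi,P^\theta)$, $\theta\in Z$, block pairs $e_1,\dots,e_m$, and constants $L,\lambda'$ with the following property. For each admissible $p$, w.h.p. all iterates are positive and there is a sequence in $Z$ satisfying*
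$$z_0=\theta,\qquad|z_{s+1}-F(z_s)|\le\eta,\qquad\Big|\frac{W^{(1+sL)}_{xy}}{\lambda'p}-z_s(j)\Big|\le\eta$$
*for all $s\ge0$, all $j$, and all edges $xy$ joining the two blocks of $e_j$.*

*Proof.* Combine Proposition 5.2, for $X_t=J$ and accuracy $\eta/2$, with Theorem 3.6 as in the proof of Theorem 5.3. ∎

The sequence $(z_s)$ depends on the graph, and this dependence cannot be removed. The reason is that a folding map creates exponentially many trajectories, while graphs on $n$ vertices can distinguish only polynomially many parameter values.

**Theorem 6.2 (No deterministic tracking beyond logarithmic time).** *For every positive host and $\eta>0$, there are a compact family of $\eta$-extensions and constants $\varepsilon_0,C>0$ with the following property. For each admissible $p$ and all large $n$, some member of the family satisfies*
$$\sup_{(v_t)}\ \Pr\Big(\|W^{(t)}-v_t\|_E\le\varepsilon_0p\ \text{ for all }t\le C\log n\Big)\le\eta.$$
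*The supremum is over all deterministic sequences of block matrices, which may depend on $n$ and on the model.*

*Proof.* Let $f:[1,2]\to[1,2]$ be continuous, equal to $1$ on $[1,1.2]\cup[1.8,2]$ and to $2$ on $[1.4,1.6]$. Take $m>2/\eta$, and let $F$ apply $f$ to each coordinate. Use Theorem 6.1 with accuracy $\min\{\eta,0.01\}$. Let $k'$ be the number of blocks, and put
$$\varepsilon_0=\lambda'/100,\qquad T=\lceil3k'^2\log_2n\rceil.$$
Choose $C$ so that $1+TL\le C\log n$. Suppose that, for some large $n$, every $\theta$ has a sequence that is tracked with probability greater than $\eta$.

*Step 1 (polynomially many cells).* Cover $[0,1]^{k'\times k'}$ by closed cubes of side $n^{-3}$. Their nonempty preimages under $\theta\mapsto pP^\theta$ are closed sets, which we call *cells*. There are at most $2^T$ of them. Within a cell, coupling edge by edge shows that the graph laws differ by at most $1/n$ in total variation. Each cell therefore has one sequence $(v_t)$ that is tracked with probability at least $\eta-1/n$ at all its points.

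Define the *signature* of the cell by $\zeta_s(j)=v_{1+sL}(e_j)/(\lambda'p)$ for $0\le s\le T$. The tracking event meets both $\mathcal E$ and the event of Theorem 6.1 simultaneously. So, for each $\theta$ in the cell, there are $z_s\in Z$ with
$$z_0=\theta,\qquad|z_{s+1}-F(z_s)|\le0.01,\qquad|\zeta_s-z_s|\le0.02.\tag{10}$$
Join two cells if their signatures differ by at most $0.02$ at every time and in every coordinate.

*Step 2 (no component meets opposite faces of $Z$).* Suppose a simple path of cells connects the faces $\theta(j)=1$ and $\theta(j)=2$. Call a subpath an *$s$-crossing* if $\zeta_s(j)\le1.1$ at one end and $\zeta_s(j)\ge1.9$ at the other. By (10), the whole path is a $0$-crossing.

An $s$-crossing contains a cell with $\zeta_s(j)\in[1.45,1.55]$. If $s<T$, then (10) gives $\zeta_{s+1}(j)\ge1.97$ at that cell and $\zeta_{s+1}(j)\le1.03$ at both ends. The crossing thus splits into two edge-disjoint $(s+1)$-crossings. The path has at least $2^T$ edges, which is impossible with at most $2^T$ cells.

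*Step 3 (many incompatible predictions).* The unions of the components form a finite closed cover of $Z$, and none meets two opposite faces. By Lebesgue's covering theorem, some $\theta$ lies in cells from $m+1$ different components. Their signatures differ pairwise by more than $0.02$, so their tracking events are disjoint on $\mathcal E$. Each has probability at least $\eta-1/n$ at $\theta$. This contradicts $(m+1)\eta>2$ for large $n$. ∎

**Remark.** Proposition 3.3 holds uniformly over the same compact family. The worst-case horizon of deterministic tracking is therefore of order exactly $\log n$. After that time the weights in these models are still positive and nearly block-constant, by Theorem 3.6, but their block values cannot all be predicted from the model.

## 7 Appendix

We used the following standard results.

**Schur's theorem** [3, Ch. 1]. If $U$ is positive semidefinite with diagonal at most one, then so is each entrywise power $U^{\circ j}$, and $\|B\circ U\|_{\rm op}\le\|B\|_{\rm op}$ for every $B$.

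**Matrix Bernstein** [17]. Let $X_i$ be independent, centered, symmetric $n\times n$ matrices with $\|X_i\|_{\rm op}\le1$ and $\|\sum\mathbb EX_i^2\|_{\rm op}\le v$. Then
$$\Pr\Big(\Big\|\sum X_i\Big\|_{\rm op}\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2t/3}\Big).$$

**Weyl and Davis–Kahan** [18]. The ordered eigenvalues of symmetric matrices $S,S'$ differ by at most $\|S-S'\|_{\rm op}$. If the second and third largest eigenvalues of $S$ differ by $g>0$, their top two-dimensional eigenspaces satisfy $\|\sin\Theta\|_F\le2\sqrt2\,\|S-S'\|_{\rm op}/g$.

**Closedness** [2]. The completely positive $k\times k$ matrices form a closed convex cone.

**Lebesgue's covering theorem** [9, Ch. IV]. If finitely many closed sets cover an $m$-dimensional cube and none meets two opposite faces, then some point lies in at least $m+1$ of them.
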